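# A Short Proof of Identifiability in Offline Pricing with Censored Data

Claude

*Autonomous unpublished manuscript*

We revisit the offline pricing problem of Bu, Simchi-Levi and Wang (2022), in which a retailer with limited stock learns a linear demand model from censored sales. Their main theorem says that a near-optimal price can be learned exactly when an optimistic price and a pessimistic price coincide. We give a short, self-contained proof. Writing revenue as an integral of the distribution function reduces the worst-case analysis to one monotonicity observation and the estimation error to one change of variables. The proof does not need their regularity assumption on demand. With that assumption and one further lemma, we also recover both sample complexity theorems for their algorithm D2ACD. Our constant is smaller for continuous demand. For discrete demand it has an extra term, and an example shows that the original explicit constant needs such a correction.

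*Key words:* pricing, demand censoring, identifiability, minimax regret, increasing differences

## 1. Introduction

A retailer who sells out learns that demand was high, but not how high. Even an unlimited sales record can therefore leave the best price undetermined. Bu, Simchi-Levi and Wang (2022), henceforth BSW, characterized when this happens under linear demand. Their criterion is easy to state, but its proof takes up most of a long appendix. This paper gives a direct route to it.

### 1.1. Model Overview and Research Question

The retailer knows neither the price sensitivity nor the distribution of base demand. Past sales reveal that distribution only below a boundary, so a price is judged by its largest revenue loss over all ways of completing the distribution. BSW prove that this loss can be driven to zero if and only if the most and least favorable completions recommend the same price (their Theorem 1). They also prove that D2ACD comes within $\varepsilon$ of the smallest possible loss with $O(\varepsilon^{-2}\log\delta^{-1})$ samples (their Theorems 2 and 3). We ask how little is needed to prove these three theorems.

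### 1.2. Key Challenges

A proof must handle three difficulties.

(1) The worst case ranges over infinitely many distributions, each with its own optimal price.

(2) The optimistic and pessimistic revenues change form at a price that must itself be estimated.

(3) The price sensitivity must be estimated from samples censored at different levels.

### 1.3. Main Results and Contributions

**A short proof of the criterion.** The gain from a more favorable demand distribution is nondecreasing in the price, which resolves (1) without locating any maximizer. A single integral covers both forms of each revenue function, which resolves (2). For (3), it suffices to compare the smallest sales at two prices.

**A short analysis of D2ACD.** We bound the excess loss of the unmodified algorithm by a multiple of one Kolmogorov distance. The only concentration result we use is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, and we use no result of BSW. The table shows what is replaced.

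| Task | In BSW | Here |
|---|---|---|
| Worst-case loss | Propositions 2, 3 and 7, with nested cases on the positions of maximizers | Proposition 1, one monotonicity observation |
| Positive minimax loss | Proposition 6, which relies on those cases | Proposition 2 |
| Revenue estimation | Lemmas 2, D.1 and D.2, with three price regimes and two further concentration inequalities | Lemma 1, one deterministic estimate |
| Price sensitivity | Lemma 1, with auxiliary interpolations of the true distribution | Sample minima for the criterion, Lemma 2 for D2ACD |

**A correction.** For discrete demand, the sample complexity constant must depend on the probability of an uncensored sale. The theorems of BSW hold as stated, with "some constant", but the explicit value in their appendix omits this dependence (Section 5.2).

### 1.4. Related Literature

The closest work is BSW, whose proof is the only one we know for this model. The model, the algorithm, the criterion, formula (3) and bound (4) below are theirs. We also keep three elementary steps of their argument: balancing two parabolas, passing from uniform error to excess loss, and controlling the regression slope through quantile errors.

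Later papers study related censored models. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) treat the newsvendor, and Marla et al. (2026) treat reserve prices. In those problems the censoring boundary is known, whereas here it depends on the unknown price sensitivity. Han et al. (2026) reduce inventory costs deterministically to the uniform error of a distribution function, in the same spirit as our Lemma 1.

Our tools are classical. The monotonicity we use is the increasing differences property of Topkis (1978). Splitting regret according to whether the benchmark decision lies above or below the chosen one is familiar from Perakis and Roels (2008). The integrated distribution function is standard in inventory theory, and Xu et al. (2025) use it for online pricing with censored linear demand. Estimating a slope from extreme observations is an idea from nonregular regression (Smith 1994). Our contribution is to show that these tools suffice for the theorems of BSW.

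### 1.5. Structure and Notations

Section 2 sets up the model and Section 3 states the criterion. Sections 4 and 5 treat the algorithm and its sample complexity, and Section 6 concludes. The Appendix proves the propositions, lemmas and theorems. We write $[K]=\{1,\dots,K\}$, and $F(x-)$ denotes the left limit of a distribution function (c.d.f.) $F$ at $x$.

## 2. Model Formulation

The retailer holds inventory $y\ge0$ and chooses a price in $\mathcal P=[\underline p,\overline p]\subset(0,\infty)$. Demand at price $p$ is $\xi-bp$. The sensitivity $b\in[\underline b,\overline b]\subset(0,\infty)$ and the c.d.f. $F_\xi$ of $\xi$ are unknown. BSW assume that demand is nonnegative, and we need only the weaker condition $\xi\ge0$. Let $\underline\xi$ be the left endpoint of the support of $\xi$, and put
$$w:=\overline p-\underline p,\qquad V:=\overline p\,(y+b\overline p).$$

Since $\min\{\xi-bp,y\}=y-(y+bp-\xi)^+$, the expected revenue under a c.d.f. $F$ supported on $[0,\infty)$ is
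$$R_F(p):=p\,\mathbb E_F\big[\min\{\xi-bp,y\}\big]=p\Big(y-\int_{-\infty}^{y+bp}F(x)\,dx\Big).\tag{1}$$
It is continuous. It is also concave on $\mathcal P$, being an average of the concave functions $\min\{p(\xi-bp),py\}$.

### 2.1. Offline Data

There are $K\ge2$ distinct historical prices $p_i\in\mathcal P$, with inventories $y_i$. Sample $i$ consists of the sales
$$S_i^j=\min\{\xi_i^j-bp_i,\;y_i\},\qquad j\in[N_i],$$
where the $\xi_i^j$ are independent draws from $F_\xi$. Let $N:=\min_iN_i$, and define
$$\lambda_i:=y_i+bp_i,\qquad\gamma_i:=F_\xi(\lambda_i-),\qquad\lambda:=\max_i\lambda_i,\qquad\gamma:=\max_i\gamma_i=F_\xi(\lambda-).$$
Write $\lambda_{\min}$ and $\gamma_{\min}$ for the corresponding minima. As in BSW, we assume $\gamma_{\min}>0$.

Let $\hat F_i$ be the empirical c.d.f. of the sales in sample $i$, and let $\hat\gamma_i$ be the fraction of them strictly below $y_i$. Put $\hat\gamma:=\max_i\hat\gamma_i$ and $u:=\min_i\hat\gamma_i$.

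### 2.2. Sampling Error

Let $G_i$ be the empirical c.d.f. of the underlying draws $\xi_i^1,\dots,\xi_i^{N_i}$. We measure sampling error by the single number
$$\alpha:=\max_{i\in[K]}\ \sup_x|G_i(x)-F_\xi(x)|.$$
Note that $\hat F_i(x-bp_i)=G_i(x)$ for $x<\lambda_i$. Also $\hat\gamma_i=G_i(\lambda_i-)$, so $|\hat\gamma-\gamma|\le\alpha$ and $|u-\gamma_{\min}|\le\alpha$.

The DKW inequality (Massart 1990) states that the empirical c.d.f. $G$ of $n$ independent draws from any c.d.f. $F$ satisfies $\mathbb P[\sup_x|G(x)-F(x)|>t]\le2e^{-2nt^2}$ for every $t>0$. Hence
$$\mathbb P[\alpha>t]\le2Ke^{-2Nt^2}.\tag{2}$$

## 3. Identifiability of the Pricing Problem

### 3.1. Ambiguity Set and Worst-Case Loss

The ambiguity set $\mathcal F$ consists of all c.d.f.s that agree with $F_\xi$ on $(-\infty,\lambda)$. The worst-case loss of a price and the minimax loss are
$$W(p):=\sup_{F\in\mathcal F}\ \max_{q\in\mathcal P}\big\{R_F(q)-R_F(p)\big\},\qquad\Delta:=\inf_{p\in\mathcal P}W(p).$$

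**Definition 1.** The problem is *identifiable* if some algorithm, given the data, outputs a price $\hat p\in\mathcal P$ with $W(\hat p)\to0$ in probability as $N\to\infty$.

The optimistic and pessimistic revenues are $R_{\max}:=\sup_{F\in\mathcal F}R_F$ and $R_{\min}:=\inf_{F\in\mathcal F}R_F$. Let $p^*_{\max}$ and $p^*_{\min}$ be their largest maximizers on $\mathcal P$, and set
$$W_{\max}(p):=R_{\max}(p^*_{\max})-R_{\max}(p),\qquad W_{\min}(p):=R_{\min}(p^*_{\min})-R_{\min}(p).$$

### 3.2. Exact Condition for Identifiability

**Theorem 1 (Identifiability criterion).** *The problem is identifiable if and only if $p^*_{\max}=p^*_{\min}$. Moreover, a single algorithm, which knows neither $b$ nor $F_\xi$, achieves $W(\hat p)\to\Delta$ in probability on every instance.*

The structure behind the theorem is that $\mathcal F$ lies between two extreme functions. For $c\in\{\gamma,1\}$, let $H_c$ equal $F_\xi$ on $(-\infty,\lambda)$ and the constant $c$ on $[\lambda,\infty)$. Define $R_{H_c}$ by the last expression in (1).

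**Proposition 1.** *On $\mathcal P$ we have $R_{\max}=R_{H_\gamma}$ and $R_{\min}=R_{H_1}$, and each is the revenue function of a member of $\mathcal F$. The difference $R_{\max}-R_{\min}$ is nondecreasing, and*
$$W=\max\{W_{\max},W_{\min}\}.\tag{3}$$

Intuitively, underpricing is most costly when the hidden demand is as large as possible, and overpricing is most costly when it is as small as possible.

### 3.3. Minimax Loss

**Proposition 2.** *If $p^*_{\max}=p^*_{\min}$, then $\Delta=0$. Otherwise,*
$$\Delta\ \ge\ \frac{\gamma b}{(1+\sqrt\gamma)^2}\,(p^*_{\max}-p^*_{\min})^2\ >\ 0.\tag{4}$$

This gives the necessity in Theorem 1. For sufficiency, it remains to approach $\Delta$ using the data.

## 4. Data-Driven Algorithm

### 4.1. Algorithm Description

**Step 1: price sensitivity.** Compute $\hat b\in[\underline b,\overline b]$ by one of two rules.

- *Minimum rule.* Project $(\min_jS_1^j-\min_jS_2^j)/(p_2-p_1)$ onto $[\underline b,\overline b]$.
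- *Quantile rule.* For each $i$, join consecutive points $(s,\hat F_i(s))$ by segments, where $s$ runs over the distinct sales in sample $i$. Let $d_i$ be the abscissa at which this polygon has height $u$. If $u$ is at most the height of the first vertex, let $d_i$ be the smallest sale. Choose $\hat b$ to minimize $\min_{a'\in\mathbb R}\sum_i(d_i-a'+b'p_i)^2$ over $b'\in[\underline b,\overline b]$.

**Step 2: revenues.** Choose $k\in[K]$ to maximize $y_k+\hat bp_k$. For $c\in\{\hat\gamma,1\}$, let $\hat H_c$ equal $\hat F_k$ on $(-\infty,y_k)$ and $c$ on $[y_k,\infty)$. Set
$$\hat R_c(p):=p\Big(y-\int_{-\infty}^{\,y+\hat b(p-p_k)}\hat H_c(s)\,ds\Big).\tag{5}$$

**Step 3: price.** Output a minimizer $\hat p\in\mathcal P$ of
$$\hat W(p):=\max_{c\in\{\hat\gamma,1\}}\ \max_{q\in\mathcal P}\big\{\hat R_c(q)-\hat R_c(p)\big\}.$$

With the quantile rule, this is exactly D2ACD. To see this, put $\hat\lambda:=y_k+\hat bp_k$ and let $\bar S_k$ be the mean sale in sample $k$. Evaluating (5) gives
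$$\hat R_c(p)=\begin{cases}\dfrac p{N_k}\sum_j\min\{S_k^j+\hat bp_k-\hat bp,\;y\},&y+\hat bp<\hat\lambda,\\[2mm]p\big(-c\hat bp+\bar S_k+\hat bp_k+(1-c)(y-\hat\lambda)\big),&y+\hat bp\ge\hat\lambda.\end{cases}$$
For $c=\hat\gamma$ and $c=1$, these are the empirical optimistic and pessimistic revenues of BSW. Our proofs use only (5).

### 4.2. Deterministic Error Bound

**Lemma 1 (Excess loss).** *For any $\hat b\in[\underline b,\overline b]$, Steps 2 and 3 return a price satisfying*
$$W(\hat p)-\Delta\ \le\ 4V\alpha+8\,\overline p\,w\,|\hat b-b|.$$

The bound holds for each realization of the data, so $\hat b$ may depend on the data in any way. Any consistent estimate of $b$ therefore completes the proof of Theorem 1, and the minimum rule is one.

## 5. Finite-Sample Bound for D2ACD

### 5.1. Identifiable and Unidentifiable Problems

For rates, we use the regularity condition of BSW.

**Assumption 1.** *For some $g>0$, the law of $\xi$ on $(-\infty,\lambda)$ satisfies one of the following.*

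- *(Discrete) It consists of atoms $\beta_1<\dots<\beta_M$, with $F_\xi(\beta_{m+1})-F_\xi(\beta_m)\ge g(\beta_{m+1}-\beta_m)$ for all $m<M$.*
- *(Continuous) It has a density, which is at least $g$ on $[\underline\xi,\lambda)$.*

BSW state the density bound on $[0,\lambda)$, which is the case $\underline\xi=0$. Let $\mu:=\frac1K\sum_ip_i$ and $\sigma^2:=\frac1K\sum_i(p_i-\mu)^2$.

**Lemma 2 (Accuracy of the quantile rule).** *Let Assumption 1 hold. In the discrete case, suppose also that every sample contains a draw $\xi_i^j<\lambda_{\min}$. Then, almost surely, the quantile rule satisfies $|\hat b-b|\le2\alpha/(g\sigma)$.*

Together, the two lemmas bound the excess loss by a multiple of $\alpha$. Define
$$C_0:=8\Big(V+\frac{4\overline pw}{g\sigma}\Big)^2,\qquad C:=\begin{cases}C_0&\text{in the continuous case,}\\\max\{C_0,\;V^2/\gamma_{\min}\}&\text{in the discrete case.}\end{cases}$$

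**Theorem 2 (Sample complexity).** *Let Assumption 1 hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. If $N\ge C\varepsilon^{-2}\log(3K/\delta)$, then the output of D2ACD satisfies*
$$\mathbb P\big[W(\hat p)-\Delta\le\varepsilon\big]\ge1-\delta.$$

When $p^*_{\max}=p^*_{\min}$, we have $\Delta=0$ and this gives Theorem 2 of BSW. Otherwise it gives their Theorem 3.

### 5.2. Discussion of the Constant

The explicit constant in the appendix of BSW is at least $576\max\{V^2,\,25\overline p^4/(g\sigma)^2\}$, whereas $C_0\le32\max\{V^2,\,16\overline p^4/(g\sigma)^2\}$. Our constant is thus smaller by a factor of at least $18$ in the continuous case. In the discrete case it is no larger whenever $\gamma_{\min}\ge1/576$.

Their constant does not involve $\gamma_{\min}$, and the following example shows that it must. Take
$$\mathcal P=[\underline b,\overline b]=[1,2],\quad b=1,\quad y=3,\quad(p_1,y_1)=(1,5),\quad(p_2,y_2)=(2,2),\quad N_1=N_2=N\ge2.$$
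Let $\xi=3$ with probability $1/N$, and $\xi=4$ otherwise. Assumption 1 holds with $g=1/2$, so their constant is the same for every $N$. Here $\mathcal F=\{F_\xi\}$, $\Delta=0$, and the true revenue is $p(4-1/N-p)$.

With probability tending to $e^{-1}(1-e^{-1})>1/5$, the value $3$ is drawn in sample 2 but not in sample 1. On this event both samples contain uncensored sales, and $d_1=3$, $d_2=1$, $\hat b=2$, $k=1$. Both estimated revenues equal $p(5-2p)$, so $\hat p=5/4$. The loss is $(3/4-1/(2N))^2\ge1/4$. Hence the guarantee with their explicit constant fails at $\varepsilon=\delta=1/5$ for all large $N$.

## 6. Conclusion and Future Research

The identifiability criterion rests on identity (1). Monotonicity of its integral identifies the worst case, and boundedness of its integrand controls the estimation error. Regularity of demand enters only through the rate at which $b$ is estimated. The proof of Proposition 1 applies to any ambiguity set with a largest and a smallest member in the stochastic order. It would be interesting to find a similar reduction for joint pricing and inventory decisions, where the decisions are no longer totally ordered.

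## Appendix. Proofs

### A.1. Proof of Proposition 1

Every $F\in\mathcal F$ satisfies $H_\gamma\le F\le H_1$. The function $H_1$ belongs to $\mathcal F$. On $(-\infty,y+b\overline p]$, the function $H_\gamma$ agrees with the member of $\mathcal F$ that puts the remaining mass $1-\gamma$ at a point beyond $\max\{\lambda,y+b\overline p\}$. So $R_{H_1}$ and $R_{H_\gamma}$ are, on $\mathcal P$, revenue functions of members of $\mathcal F$.

Whenever $F\le G$, identity (1) gives
$$R_F(p)-R_G(p)=p\int_{-\infty}^{y+bp}\big(G(x)-F(x)\big)\,dx.$$
This is a product of two nonnegative, nondecreasing functions of $p$. Hence $R_{\max}=R_{H_\gamma}$ and $R_{\min}=R_{H_1}$. Moreover, for each $F\in\mathcal F$, the functions $R_{\max}-R_F$ and $R_F-R_{\min}$ are nondecreasing, and so is their sum. Therefore
$$R_F(q)-R_F(p)\le\begin{cases}R_{\max}(q)-R_{\max}(p)\le W_{\max}(p),&q\ge p,\\R_{\min}(q)-R_{\min}(p)\le W_{\min}(p),&q\le p.\end{cases}$$
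This proves "$\le$" in (3). The two members of $\mathcal F$ found above give "$\ge$". □

### A.2. Proof of Proposition 2

Write $\ell=p^*_{\min}$ and $h=p^*_{\max}$. If $\ell=h$, then $W(\ell)=0$ by (3).

Suppose $\ell\ne h$. Since $R_{\max}-R_{\min}$ is nondecreasing, $R_{\max}(p)\le R_{\max}(\ell)$ for $p\le\ell$, and so $\ell<h$. By concavity, $R_{\max}$ is nondecreasing on $[\underline p,h]$ and $R_{\min}$ is strictly decreasing on $[\ell,\overline p]$. The two functions coincide wherever $y+bp\le\lambda$, which forces $y+b\ell\ge\lambda$.

By (1), $R_{\max}$ and $R_{\min}$ are therefore quadratics on $[\ell,h]$, with leading coefficients $-\gamma b$ and $-b$. The first quadratic has nonnegative slope at $h$, and the second has nonpositive slope at $\ell$. Expanding about those points gives
$$W_{\max}(m)\ge\gamma b(h-m)^2,\qquad W_{\min}(m)\ge b(m-\ell)^2,\qquad m\in[\ell,h].$$
At $m=(\ell+\sqrt\gamma\,h)/(1+\sqrt\gamma)$, both right-hand sides equal the bound in (4). Finally, $W(p)\ge W_{\max}(m)$ for $p\le m$, and $W(p)\ge W_{\min}(m)$ for $p\ge m$. □

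### A.3. Proof of Lemma 1

Put $\theta:=w|\hat b-b|$. The choice of $k$ gives $\lambda_i-\lambda_k\le(b-\hat b)(p_i-p_k)\le\theta$ for every $i$. Thus $[\lambda_k,\lambda)$ has length at most $\theta$.

Let $(\hat c,c)$ be $(\hat\gamma,\gamma)$ or $(1,1)$. The substitution $x=s+bp_k$ in (5) gives
$$\hat R_{\hat c}(p)=p\Big(y-\int_0^{\,y+bp+(\hat b-b)(p-p_k)}J(x)\,dx\Big),\qquad J(x):=\begin{cases}G_k(x),&x<\lambda_k,\\\hat c,&x\ge\lambda_k.\end{cases}$$
Both $J$ and $H_c$ take values in $[0,1]$ and vanish for $x<0$. Moving the upper limit to $y+bp$ changes the integral by at most $\theta$. Also, $|J-H_c|\le\alpha$ outside $[\lambda_k,\lambda)$. Comparing with (1), we obtain
$$|\hat R_{\hat c}(p)-R_{H_c}(p)|\le\eta:=V\alpha+2\overline p\,\theta\qquad\text{for all }p\in\mathcal P.$$
By Proposition 1, $|\hat W-W|\le2\eta$ on $\mathcal P$. For every $p\in\mathcal P$ it follows that
$$W(\hat p)\le\hat W(\hat p)+2\eta\le\hat W(p)+2\eta\le W(p)+4\eta.$$
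Taking the infimum over $p$ proves the lemma. □

### A.4. Proof of Theorem 1

Since $\gamma_i>0$, we have $\underline\xi<\lambda_i$. The minimum of independent draws converges in probability to $\underline\xi$, so
$$\min_jS_i^j=\min\big\{\min_j\xi_i^j,\ \lambda_i\big\}-bp_i\ \longrightarrow\ \underline\xi-bp_i.$$
The minimum rule therefore gives $\hat b\to b$ in probability. By (2), $\alpha\to0$ in probability. Lemma 1 now yields $W(\hat p)\to\Delta$ in probability.

No price has worst-case loss below $\Delta$, so the problem is identifiable if and only if $\Delta=0$. By Proposition 2, this holds if and only if $p^*_{\max}=p^*_{\min}$. □

### A.5. Proof of Lemma 2

In the discrete case, let $T=\{\beta_1,\dots,\beta_M\}$ and let $z$ be the largest atom below $\lambda_{\min}$. In the continuous case, let $T=[\underline\xi,\lambda]$ and $z=\lambda_{\min}$. Write $H=H_\gamma$. In both cases $z\in T$ and $H(z)=\gamma_{\min}$, and every draw below $\lambda$ lies in $T$ almost surely. Assumption 1 gives
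$$g(a'-a)\le H(a')-H(a)\qquad\text{for }a\le a'\text{ in }T.\tag{6}$$

Fix $i$ and put $x:=d_i+bp_i$. We claim that $g|x-z|\le2\alpha$.

Call a draw $\xi_i^j<\lambda_i$ an *observed value*. Since $|u-H(z)|\le\alpha$, inequality (6) shows that every observed value $a$ satisfies
$$g(a-z)\le G_i(a)-u+2\alpha\qquad\text{if }a\ge z,\tag{7}$$
$$g(z-a)\le u-G_i(a)+2\alpha\qquad\text{if }a\le z.\tag{8}$$

*Case 1: $u$ exceeds the height of the first vertex.* Since $u\le\hat\gamma_i$, the point $(x,u)$ is a convex combination of $(a,G_i(a))$ and $(a',G_i(a'))$ for consecutive observed values $a<a'$. If $z\le a$ or $z\ge a'$, the same convex combination of (7) or of (8), respectively, proves the claim.

If $a<z<a'$, then $G_i(a)=G_i(z)$, and this number is within $\alpha$ of both $H(a)$ and $H(z)$. By (6), $g(z-x)\le g(z-a)\le2\alpha$. Also $G_i(a)\ge u-2\alpha$, so the inequality in (7) holds at $a$ too, its left side being negative. Taking the convex combination gives $g(x-z)\le2\alpha$.

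*Case 2: $u$ is at most the height of the first vertex.* Now $x=\min\{\min_j\xi_i^j,\lambda_i\}$. If $x<z$, then $x$ is an observed value with $u\le G_i(x)$, and (8) proves the claim. If $x>z$, the hypothesis of the lemma puts us in the continuous case. Since $G_i(x-)=0$, we then have $g(x-z)\le H(x)=F_\xi(x-)\le\alpha$.

We have shown that $d_i=z-bp_i+e_i$ with $|e_i|\le2\alpha/g$ for every $i$. By the Cauchy–Schwarz inequality, the unconstrained least-squares estimate differs from $b$ by
$$\frac{\big|\sum_i(p_i-\mu)e_i\big|}{K\sigma^2}\le\frac{2\alpha}{g\sigma}.$$
The estimate $\hat b$ is its projection onto $[\underline b,\overline b]$. This interval contains $b$, so the projection cannot increase the error. □

### A.6. Proof of Theorem 2

Since $-b\overline p^2\le R_F\le\overline py$ on $\mathcal P$ for every $F\in\mathcal F$, we have $W\le V$. We may therefore assume $\varepsilon<V$.

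Whenever Lemma 2 applies, Lemma 1 gives
$$W(\hat p)-\Delta\le\Big(4V+\frac{16\,\overline pw}{g\sigma}\Big)\alpha=\sqrt{2C_0}\,\alpha.$$
By (2), the right side exceeds $\varepsilon$ with probability at most $2Ke^{-N\varepsilon^2/C_0}\le2\delta/3$. This settles the continuous case.

In the discrete case, the extra hypothesis of Lemma 2 fails with probability at most $K(1-\gamma_{\min})^N\le Ke^{-N\gamma_{\min}}$. This is at most $\delta/3$, because
$$N\gamma_{\min}\ge(V/\varepsilon)^2\log(3K/\delta)\ge\log(3K/\delta).$$
A union bound completes the proof. □
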